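# On the cost of equivariance in statistical prediction

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much risk can be lost by requiring predictive equivariance when some transformations fix the data and move only the unobserved variable. We assume that an amenable group acts freely on the data and transitively on the parameters, and that the transformations fixing the data act on predictions in $\mathbb R^p$ through a compact affine group $K$. For bowl-shaped losses, under regularity conditions, we show that the least upper bound on the ratio of the minimum equivariant risk to the minimax risk is the reciprocal of a halfspace depth determined by $K$. Its largest value is $p+1$ over all $K$, and $\lfloor p/2\rfloor+1$ over connected abelian $K$. For predicting $m\ge2$ further observations from a location sample of size at least two, the sharp factor is $m$. In that problem we also consider losses that apply a continuous, strictly increasing function $F$ to a sum of coordinatewise losses. We prove that equivariance is costless for all densities and all monotone, continuous, unbounded coordinatewise losses if and only if $F$ is a Bernstein function.

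**Keywords** Bernstein function · Bowl-shaped loss · Halfspace depth · Minimax risk · Right Haar measure · Transformation group

## 1 Introduction

Suppose that $X$ is observed, that a point prediction is wanted for an unobserved $Y$, and that their joint distribution is known except for a parameter $\theta\in\Theta$. When a group of transformations leaves the problem unchanged, it is customary to use the equivariant predictor with the smallest risk. Two classical results support this practice. Under suitable conditions, that predictor is Bayes for a right Haar prior (Hora and Buehler 1967; Takada 1982; Eaton and Sudderth 2001). If the group is amenable, the Hunt–Stein theorem shows that it is also minimax (Kiefer 1957; Bondar and Milnes 1981). For nonrandomized rules, the latter result needs an extra condition, such as a free action on the data or a convex loss.

This paper concerns the broader criterion of Zhou and Nayak (2015). Their group $G$ may contain a nontrivial subgroup $G_e$ that fixes $X$ and moves only $Y$. Examples are the reflection of $Y$ about a known center of its predictive distribution and the permutations of a future sample. An equivariant prediction must then be a fixed point of $G_e$, whatever the data. Zhou and Nayak showed that this requirement can leave a single predictor, and they suggested it as a means of selection. They left the right Haar theory for their framework open. It is well known that symmetry can make nonrandomized invariant rules suboptimal (see Ferguson 1967, Chap. 4, and, in machine learning, Kaba and Ravanbakhsh 2023). To our knowledge, however, the largest possible increase in risk has not been determined for bowl-shaped losses, by which we mean losses with convex sublevel sets.

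Our goal is to find how far the best equivariant predictor can be improved. We keep the setting in which Zhou and Nayak derive it, where the induced group acts freely on the data and transitively on $\Theta$, and we assume that this group is amenable. In Sect. 2, under regularity conditions, we express the minimum equivariant risk and the minimax risk through the right Haar posterior. In Sect. 3, we let $G_e$ act on predictions in $\mathbb R^p$ through a compact affine group $K$ and obtain the exact worst-case ratio $\kappa(K)$ of the two risks for bowl-shaped losses. For every nontrivial $K$ it lies between $2$ and $p+1$, and we identify the groups for which it equals $p+1$. Section 4 contains examples, including one in which no transitive subgroup of $G$ avoids the loss. Section 5 treats prediction of $m$ future observations from a location sample of size $n\ge2$. There, giving unequal predictions for identically distributed quantities can reduce a bowl-shaped risk by a factor approaching $m$. For a class of aggregated losses, we characterize when this never helps. Section 6 lists some remaining questions.

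## 2 Equivariant and minimax predictors

### 2.1 Framework and assumptions

We adopt the framework of Zhou and Nayak (2015), including their identifiability assumptions. After observing $x$, one chooses $d\in\mathcal D_x$ and incurs a loss $L(d,y,x,\theta)\in[0,\infty)$. Each $g\in G$ has the form $g(x,y)=(h(x),k(x,y))$, preserves the model, and induces a map $\bar h$ of $\Theta$ that depends only on $h$. It also induces bijections $\varphi_{g|x}:\mathcal D_x\to\mathcal D_{h(x)}$ such that

$$L(\varphi_{g|x}(d),k(x,y),h(x),\bar h(\theta))=L(d,y,x,\theta).$$

A predictor $\delta$ is equivariant if $\delta(h(x))=\varphi_{g|x}(\delta(x))$ for all $g$ and $x$. All predictors in this paper are nonrandomized.

The maps $h$ form a group $H$ with identity $e$. Let $G_h$ be the set of $g\in G$ whose first component is $h$, and let

$$\mathcal D^e_x=\{d\in\mathcal D_x:\varphi_{g|x}(d)=d\text{ for all }g\in G_e\}.$$

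With $R(\delta,\theta)=E_\theta L(\delta(X),Y,X,\theta)$, the quantities to be compared are

$$R_G=\inf_{\delta\text{ equivariant}}\ \sup_\theta R(\delta,\theta),\qquad R_M=\inf_\delta\ \sup_\theta R(\delta,\theta).$$

**Assumption 1** (i) The group $H$ is locally compact and second countable, the sample space of $X$ is $H\times\mathcal T$ with $h(u,t)=(hu,t)$, and the maps $\bar h$ act transitively on $\Theta$. (ii) The conditional distributions of $Y$ are chosen so that, for all $g=(h,k)$, $x$ and $\theta$, the map $k(x,\cdot)$ carries the one at $(x,\theta)$ to the one at $(h(x),\bar h(\theta))$.

Choose $s(u)\in G_u$ for each $u\in H$. We take all spaces to be standard Borel. The loss, the conditional distributions, the actions of $H$, the graphs of $\mathcal D_x$ and $\mathcal D_x^e$, and the map $(u,x,d)\mapsto\varphi_{s(u)|x}(d)$ are assumed to be Borel. Predictors may be universally measurable. Approximate minimizers, and exact ones where they exist, can then be selected measurably (Bertsekas and Shreve 1978, Proposition 7.50).

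**Assumption 2** (i) The group $H$ is amenable. (ii) Each $\mathcal D_x$ is a nonempty closed subset of $\mathbb R^p$, and $\{d\in\mathcal D_x:L(d,y,x,\theta)\le c\}$ is compact whenever $c<\sup_dL(d,y,x,\theta)$.

Let $\nu$ be a right Haar measure on $H$. We use amenability in the following form (see Bondar and Milnes 1981): there are compact sets $C_j$ of positive measure such that

$$\nu(C_j\setminus C_ju)/\nu(C_j)\to0\quad\text{for every }u\in H.\tag{1}$$

Location groups, location-scale groups and compact groups are amenable.

**Definition 1** The loss is *bowl-shaped* if each $\mathcal D_x$ and each set $\{d\in\mathcal D_x:L(d,y,x,\theta)\le c\}$ is convex.

On $\mathcal D_x=\mathbb R^p$, every nondecreasing, left continuous function of $\|d-y\|$ is bowl-shaped and satisfies Assumption 2(ii). An important case is $I(\|d-y\|>c)$, whose risk is the probability that a prediction ball of radius $c$ misses $Y$.

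### 2.2 Right Haar representation

Let $L_1(d,x,\theta)=E_\theta[L(d,Y,x,\theta)\mid X=x]$. By Assumption 1(ii),

$$L_1(\varphi_{g|x}(d),h(x),\bar h(\theta))=L_1(d,x,\theta).\tag{2}$$

Fix $\theta_0$, and let $(U,T)$ have the distribution of $X$ under $\theta_0$. Write $\mathcal D_t$ and $\mathcal D^e_t$ for the two decision sets at $x=(e,t)$. For $a\in\mathcal D_t$, put

$$\lambda(a,u,t)=L_1(a,(e,t),\bar u^{-1}(\theta_0)),\qquad r_t(a)=E[\lambda(a,U,t)\mid T=t].$$

The next result adapts the classical argument of Kiefer (1957).

**Theorem 1** *Suppose Assumption 1 holds.*

(i) *If every $\mathcal D_t^e$ is nonempty, then $R_G=E[\inf_{a\in\mathcal D_T^e}r_T(a)]$.*

(ii) *If Assumption 2 also holds, then $R_M=E[\min_{a\in\mathcal D_T}r_T(a)]$, and some predictor has constant risk $R_M$.*

*Proof* Any predictor can be written as $\delta(u,t)=\varphi_{s(u)|(e,t)}(a(u,t))$ with $a(u,t)\in\mathcal D_t$. Under $\bar h(\theta_0)$, $X$ is distributed as $(hU,T)$. Applying (2) with $g=s(hU)$ gives

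$$R(\delta,\bar h(\theta_0))=E\,\lambda(a(hU,T),U,T).\tag{3}$$

If $a(u,t)=a(t)$, this is the constant $E\,r_T(a(T))$. By Zhou and Nayak (2015, Sect. 3), $\delta$ is equivariant exactly when $a(u,t)=a(t)\in\mathcal D^e_t$. This proves (i).

For (ii), let $\lambda_N=\min(\lambda,N)$ and $r_{N,t}(a)=E[\lambda_N(a,U,t)\mid T=t]$. Fix $t$ and form the one-point compactification of $\mathcal D_t$, assigning the loss $\sup_dL(d,y,x,\theta)$ to the added point. By Assumption 2(ii), the loss is lower semicontinuous on this compact space. By Fatou's lemma, so are $r_{N,t}$ and $r_t$. These functions are largest at the added point, so their minima are attained in $\mathcal D_t$. Since $r_{N,t}\uparrow r_t$, compactness also gives

$$\min_a r_{N,t}(a)\uparrow\min_a r_t(a).\tag{4}$$

Choosing $a(t)$ to minimize $r_t$ yields a predictor with constant risk $E\min_ar_T(a)$.

Now take any $\delta$. By right invariance of $\nu$,

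$$\int_{C_j}\lambda_N(a(hU,T),U,T)\,\nu(\mathrm dh)\ge\int_{C_j}\lambda_N(a(v,T),U,T)\,\nu(\mathrm dv)-N\nu(C_j\setminus C_jU).$$

For fixed $v$, the integrand on the right has expectation $E\,r_{N,T}(a(v,T))\ge E\min_ar_{N,T}(a)$. Take expectations, divide by $\nu(C_j)$, and use (1), (3) and bounded convergence. We obtain $\sup_\theta R(\delta,\theta)\ge E\min_ar_{N,T}(a)$. Letting $N\to\infty$ and using (4) completes the proof. □

*Remark 1* Suppose $U$ has a conditional density $f(u|t)$ with respect to left Haar measure. Under the prior induced by $\nu$ through $\theta=\bar h(\theta_0)$, the posterior of $h$ at $x=(e,t)$ is proportional to $f(h^{-1}|t)\nu(\mathrm dh)$. This is the conditional distribution of $U^{-1}$, so $r_t$ is the right Haar posterior expected loss. A best equivariant predictor minimizes it over $\mathcal D_t^e$, and a minimax predictor is obtained by minimizing it over $\mathcal D_t$. Both have constant risk, so $R_M<R_G$ means an improvement at every $\theta$.

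*Remark 2* The minimax predictor just constructed is equivariant under a different group. For $x=(u,t)$, define $g_h(x,y)=s(hu)\circ s(u)^{-1}(x,y)$. For each $x$, this agrees with a member of $G_h$, so $g_h$ preserves the model and the loss. Also $g_{h_1}\circ g_{h_2}=g_{h_1h_2}$. Thus $G_0=\{g_h:h\in H\}$ is a group in which only the identity fixes the data, and its equivariant predictors are those with $a(u,t)=a(t)\in\mathcal D_t$. In general, $G_0$ is not a subgroup of $G$.

## 3 Risk comparison under bowl-shaped losses

**Assumption 3** There is a closed subgroup $K$ of the orthogonal group $O(p)$ with the following property. For each $t$, in suitable affine coordinates that may depend on $t$, the maps $\varphi_{g|(e,t)}$, $g\in G_e$, are exactly the restrictions to $\mathcal D_t$ of the members of $K$.

Every compact group of affine maps is orthogonal in suitable coordinates. We first attach a constant to $K$ and then show that it is the exact cost of equivariance.

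### 3.1 A depth constant

Let $\mu$ be the Haar probability measure on $K$. The matrix $P=\int A\,\mu(\mathrm dA)$ is the orthogonal projection onto the vectors fixed by $K$.

**Definition 2** Let

$$\beta(K)=\inf_{u,d\in\mathbb R^p}\mu\{A\in K:\langle u,Ad-Pd\rangle\ge0\},\qquad\kappa(K)=1/\beta(K).$$

Thus $\beta(K)$ is the infimum, over all orbits, of the halfspace depth (Tukey 1975) of the center of the orbit. The set being measured is unchanged if $u$ and $d$ are replaced by $u-Pu$ and $d-Pd$.

**Lemma 1** *If for every $d$ the point $Pd$ is a convex combination of at most $N$ points of the orbit $Kd$, then $\kappa(K)\le N$.*

*Proof* If $Pd=\sum_jw_jA_jd$, then $Pd=\sum_jw_jAA_jd$ for every $A\in K$. Hence the sets $\{A:\langle u,AA_jd-Pd\rangle\ge0\}$ cover $K$. Each has measure $\mu\{A:\langle u,Ad-Pd\rangle\ge0\}$. □

Carathéodory's theorem now gives $\kappa(K)\le p+1$, which also follows from the centerpoint theorem of Rado (1946). We next show that dimensions moved by a torus count only half. We use a theorem of Dold (1983): if a nontrivial finite group acts freely on spheres of dimensions $a$ and $b$, and a continuous map from the first to the second commutes with the actions, then $a\le b$. The idea of using such theorems to bound the number of points in convex combinations from an orbit is due to Adams et al. (2020); see also Cantor et al. (2025).

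**Theorem 2** *Let $S$ be a closed connected abelian subgroup of $K$, possibly trivial. Let $p_K$ and $p_S$ be the dimensions of the subspaces fixed by $K$ and by $S$. Then*

$$\kappa(K)\le1+(p_S-p_K)+\frac{p-p_S}{2}.\tag{5}$$

*Proof* Let $Q$ be the orthogonal projection onto the subspace fixed by $S$. Since $S$ is a torus, the kernel of $Q$ can be identified with $\mathbb C^l$, where $l=(p-p_S)/2$, with $S$ acting on each coordinate by a nontrivial character. Choose a homomorphism $\iota$ from the unit circle to $S$ on which none of these characters is trivial. This amounts to choosing an integer vector outside finitely many hyperplanes. Then $\iota(\zeta)$ acts on $\mathbb C^l$ as $\mathrm{diag}(\zeta^{n_1},\dots,\zeta^{n_l})$, with nonzero integers $n_i$.

Put $z=p_S-p_K$. By Lemma 1, it suffices to show that if $Pd=0$, then $0$ is a convex combination of at most $z+l+1$ points of $Kd$. The compact set $Q(Kd)$ lies in a subspace of dimension $z$, and $\int QAd\,\mu(\mathrm dA)=0$. By Carathéodory's theorem, there are $d_0,\dots,d_z\in Kd$ and probabilities $w_0,\dots,w_z$ with $\sum_jw_jQd_j=0$. If $l=0$, we are done, so assume $l\ge1$.

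Cut $[0,1]$ into consecutive intervals $J_0,\dots,J_z$ of lengths $w_0,\dots,w_z$. For a unit vector $v\in\mathbb C^{l+1}$, cut it also into consecutive intervals $I_0,\dots,I_l$ of lengths $|v_0|^2,\dots,|v_l|^2$. Let $\pi_{ij}(v)$ be the length of $I_i\cap J_j$. These numbers sum to one. As there are only $z+l$ cuts, at most $z+l+1$ of them are positive. Define

$$\Phi(v)=\sum_{i:\,v_i\ne0}\ \sum_j\pi_{ij}(v)\,\iota(v_i/|v_i|)\,d_j.$$

Each $\Phi(v)$ is a convex combination of the required kind, so we only need a zero of $\Phi$.

The map $\Phi$ is continuous, because $\pi_{ij}$ is continuous and $\pi_{ij}(v)\le|v_i|^2$. It takes values in $\mathbb C^l$, because $Q\Phi(v)=\sum_jw_jQd_j=0$. Finally, $\Phi(\zeta v)=\iota(\zeta)\Phi(v)$ for $|\zeta|=1$. Let $N$ be a prime dividing none of the $n_i$. The $N$th roots of unity act freely on the unit sphere of $\mathbb C^{l+1}$ by multiplication, and on that of $\mathbb C^l$ through $\iota$. If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would map a sphere of dimension $2l+1$ to one of dimension $2l-1$ and commute with these actions. This contradicts Dold's theorem. □

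**Proposition 1** (i) *If $K$ is nontrivial, then $\kappa(K)\ge2$, with equality when $2P-I\in K$.*

(ii) *If $K$ is a transitive group of permutations of the coordinates of $\mathbb R^m$, then $\kappa(K)=m$.*

(iii) *The equality $\kappa(K)=p+1$ holds if and only if $K$ permutes the vertices of some $p$-dimensional simplex transitively.*

(iv) *The maximum of $\kappa(K)$ over connected abelian $K\subset O(p)$ is $\lfloor p/2\rfloor+1$.*

*Proof* (i) Take $d\ne0$ with $Pd=0$. By Fubini's theorem, $\mu\{A:\langle u,Ad\rangle=0\}=0$ for almost every $u$. Using either $u$ or $-u$ gives $\beta(K)\le1/2$. If $2P-I\in K$, Lemma 1 applies with $N=2$.

(ii) Here $p_K=1$, so (5) with trivial $S$ gives $\kappa(K)\le m$. If $u$ and $d$ both equal the first coordinate vector $e_1$, the set in Definition 2 is $\{A:Ae_1=e_1\}$, which has measure $1/m$.

(iii) Suppose such a simplex exists. Its centroid is the only fixed point, so it is $0$ and $P=0$. Let $d$ be a vertex, and let $\langle u,\cdot\rangle$ be the corresponding barycentric coordinate minus $1/(p+1)$. This is negative at all other vertices, so $\beta(K)\le1/(p+1)$. Equality follows from (5).

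Conversely, let $\kappa(K)=p+1$. By (5), $P=0$ and $K$ contains no nontrivial torus. Hence $K$ is finite, and the infimum in Definition 2 is attained at some $u,d$. For $v\in\mathbb R^p$, put $B_v=\{A:\langle u,Av\rangle\ge0\}$. Then $\mu(B_v)=1/(p+1)$ for all $v\in Kd$. Whenever $0$ lies in the convex hull of some points, their sets $B_v$ cover $K$. Thus $0$ is not in the convex hull of $p$ points of $Kd$. By Carathéodory's theorem, it is interior to a simplex with vertices $v_0,\dots,v_p\in Kd$, and $B_{v_0},\dots,B_{v_p}$ partition $K$.

For any $v\in Kd$, the ray from $0$ through $-v$ meets a facet of this simplex, say the one opposite $v_j$. Then $0$ is in the convex hull of $v$ and the $v_i$, $i\ne j$, which forces $B_v=B_{v_j}$. So the value of $B_v$ divides $Kd$ into exactly $p+1$ classes. Since $B_{Av}=B_vA^{-1}$, $K$ permutes these classes transitively. Their centroids $c_0,\dots,c_p$ therefore form an orbit and have mean $0$. Also $B_{c_j}=B_{v_j}$, because a halfspace and its complement are both convex. Hence no $p$ of the centroids have $0$ in their convex hull. By Carathéodory's theorem, the centroids are affinely independent.

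(iv) Taking $S=K$ in (5) gives the upper bound, since $p-p_K$ is even. For attainment, we may assume $l=\lfloor p/2\rfloor\ge1$. Let the circle act on $\mathbb C^l$ by $\mathrm{diag}(\mathrm e^{i\omega},\dots,\mathrm e^{il\omega})$, and add a fixed coordinate if $p$ is odd. Every real trigonometric polynomial of degree at most $l$ with zero constant term has the form $\langle u,Ad-Pd\rangle$. We use the known extremal polynomial (see Babenko 1984)

$$\chi(\omega)=\frac{1+\cos((l+1)\omega)}{\cos\omega-\cos(\pi/(l+1))}.$$

The denominator divides the numerator as a polynomial in $\cos\omega$, so $\chi$ has degree $l$. The numerator has double zeros at the $l+1$ equally spaced points $(2j+1)\pi/(l+1)$, and the denominator has only simple zeros. Hence $\chi$ vanishes at these points. Its constant term is its average over them and is therefore zero. Apart from finitely many points of $[-\pi,\pi]$, $\chi\ge0$ exactly when $|\omega|\le\pi/(l+1)$. Thus $\beta(K)\le1/(l+1)$. □

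### 3.2 The exact factor

**Theorem 3** (i) *Suppose Assumptions 1–3 hold and the loss is bowl-shaped. Then equivariant predictors exist, and every predictor $\delta$ satisfies*

$$\sup_\theta R(\delta,\theta)\ge R_G/\kappa(K).$$

(ii) *For every nontrivial closed $K\subset O(p)$ and every $\varepsilon>0$, there is a problem satisfying these assumptions, with positive densities and loss $I(\|d-y\|>c)$, in which*

$$R_G>1-\varepsilon\quad\text{and}\quad0<R_M<\frac1{\kappa(K)}+\varepsilon.$$

*Hence $\kappa(K)$ is the smallest constant for which* (i) *holds.*

*Proof* (i) Fix $x=(e,t)$ and $a\in\mathcal D_t$. Since $\mathcal D_t$ is closed and convex, $Pa\in\mathcal D_t^e$. Fix also $y$ and $\theta$, and abbreviate the loss to $L(d)$. If $0\le c<L(Pa)$, the closed convex set $\{d:L(d)\le c\}$ does not contain $Pa$. So for some $u$ it lies in $\{d:\langle u,d-Pa\rangle<0\}$, and hence $\mu\{A:L(Aa)>c\}\ge\beta(K)$. Letting $c\uparrow L(Pa)$ gives

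$$\int L(Aa)\,\mu(\mathrm dA)\ge\beta(K)L(Pa),\tag{6}$$

which also holds trivially when $L(Pa)=0$.

Integrate (6) over $y$ and $\theta$ as in the definition of $r_t$. Members of $G_e$ fix both $x$ and $\theta$, so $r_t(Aa)=r_t(a)$ by (2). We obtain $r_t(a)\ge\beta(K)r_t(Pa)$. Theorem 1 now gives $R_M\ge\beta(K)R_G$.

(ii) Let $X\sim N_p(\theta,I)$ and $Y=X+\xi$, where $\xi$ is independent of $X$ and has a $K$-invariant distribution. With $\mathcal D_x=\mathbb R^p$ and the stated loss, the problem is invariant under

$$g_{b,A}(x,y)=(x+b,\ x+b+A(y-x)),\qquad b\in\mathbb R^p,\ A\in K.\tag{7}$$

Assumptions 1–3 hold with $\mathcal T$ a single point, and $r_t(a)=\Pr(\|\xi-a\|>c)$.

Since $\beta(K)\le1/2$, we can choose $u,d$ with $Pu=Pd=0$, $\|u\|=1$ and $\mu\{A:\langle u,Ad\rangle\ge0\}<\beta(K)+\varepsilon$. Let $\xi_0=A^{-1}u$, where $A\sim\mu$. Then

$$\|\xi_0+\gamma d\|^2=1+2\gamma\langle u,Ad\rangle+\gamma^2\|d\|^2.$$

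Taking first $\gamma>0$ small and then $c<1$ close to $1$, we get $\Pr(\|\xi_0+\gamma d\|\ge c)<\beta(K)+\varepsilon$. On the other hand, every fixed vector $a$ is orthogonal to $\xi_0$, so $\|\xi_0-a\|\ge1$.

Let $\xi=\xi_0+\tau Z$, with $Z\sim N_p(0,I)$ independent of $\xi_0$. For small $\tau>0$,

$$R_M\le\Pr(\|\xi+\gamma d\|>c)<\beta(K)+\varepsilon,\qquad R_G\ge\Pr(\tau\|Z\|<1-c)>1-\varepsilon.$$

Finally, $R_M>0$ because $\xi$ has a positive density and the minimum of $r_t$ is attained. □

*Remark 3* If the loss is convex in $d$, Jensen's inequality gives (6) with $1$ in place of $\beta(K)$, and $R_G=R_M$. For prediction balls, in contrast, every equivariant ball of a given radius may have coverage near $0$, while another ball of that radius has coverage near $p/(p+1)$ at every $\theta$.

## 4 Examples

*Example 1* Consider Case 1 of Example 5 in Zhou and Nayak (2015). The vector $X$ follows a location-scale model with $n\ge2$, and $Y=\psi(X)+\sigma\xi$. Here $\psi$ is location-scale equivariant, and $\xi$ is symmetric and independent of $X$. We discard the null set of constant samples. The group $G_e$ is generated by reflection about $\psi(x)$, and $\psi(X)$ is the only equivariant predictor.

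By Proposition 1(i), $\kappa(K)=2$. So if the loss is a nondecreasing, left continuous function of $|d-y|/\sigma$, no predictor has maximum risk below half the risk of $\psi(X)$. The factor 2 cannot be reduced within this class of models. Let $X$ be a normal sample with sample standard deviation $\hat\sigma$, let $\xi\sim\frac12N(-1,\tau^2)+\frac12N(1,\tau^2)$, and use the loss $I(|d-y|>\sigma/2)$. As $\tau\to0$ and $n\to\infty$, the risk of $\psi(X)$ tends to $1$ and that of $\psi(X)+\hat\sigma$ tends to $1/2$.

*Example 2* In Example 1, minimaxity is recovered by dropping the reflection. Such a remedy need not exist. Let $X$ have a von Mises distribution on $\mathbb R/\mathbb Z$ with unknown center $\theta$, represented in $[0,1)$. Let

$$Y=\exp\{2\pi i(X+J)/3\}+\tau Z\in\mathbb C,$$

where $J$ is uniform on $\{0,1,2\}$, $Z$ is standard bivariate normal, and $X,J,Z$ are independent. Under the loss $I(|d-y|>0.9)$, the problem is invariant under $G=\mathbb R/3\mathbb Z$, acting by

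$$g_b(x,y)=(x+b \bmod 1,\ \mathrm e^{2\pi ib/3}y).$$

The group $G_e$ consists of three rotations, and the only equivariant predictor is $0$. Its risk tends to $1$ as $\tau\to0$. The predictor $-\frac12\exp(2\pi iX/3)$ is at distance $\sqrt3/2$ from two of the three centers, so its risk tends to $1/3$. By Theorem 3, $R_G/R_M\to3=p+1$.

If a subgroup $G'$ is transitive on $\Theta$, then $G'+G_e=G$. Multiplying by 3 gives $G=3G=3G'\subset G'$. So no proper subgroup is transitive. The group $G_0$ of Remark 2, whose transformations of $Y$ depend on the data, does restore minimaxity.

*Example 3* Theorem 3 fails for losses that merely increase with each $|d_i-y_i|$. In (7), take $p=2$, $K=\{I,-I\}$ and $\xi=\pm(1,1)+\tau Z$ with a fair random sign. Let

$$L(d,y)=\min(|d_1-y_1|,|d_2-y_2|)+\gamma\|d-y\|,\qquad\gamma>0.$$

Assumptions 1–3 hold. As $\tau\to0$, the risk of the only equivariant predictor $X$ tends to $1+\gamma\sqrt2$, and that of $X+(1,-1)$ tends to $2\gamma$. The ratio is unbounded as $\gamma\to0$.

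## 5 Equivariance and prediction of a future sample

Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be iid with density $f(\cdot-\theta)$, $\theta\in\mathbb R$. We predict $Y=(Y_1,\dots,Y_m)$ by $d\in\mathbb R^m$, under a loss that is a permutation-invariant function of $d-y$. Let $G$ be generated by common shifts and by permutations of the $Y_i$. The permutations form $G_e$, so an equivariant prediction is a multiple of $\vec1=(1,\dots,1)$.

Assumptions 1, 2(i) and 3 hold with $U=X_1$ and $T=(X_i-X_1)_{i\ge2}$. Up to a shift of its argument, $r_t$ is the function

$$r_x(d)=\frac{\int E_\theta L(d,Y)\prod_if(x_i-\theta)\,\mathrm d\theta}{\int\prod_if(x_i-\theta)\,\mathrm d\theta}.\tag{8}$$

The denominator in (8) is the density of $T$ at $t=(x_i-x_1)_{i\ge2}$.

It may seem harmless to give equal predictions for iid quantities. In fact, the worst case of Theorem 3 already occurs for contaminated normal samples.

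**Theorem 4** *For every bowl-shaped loss satisfying Assumption 2(ii), $R_G\le mR_M$. For each $n\ge2$ and $m\ge2$, the factor $m$ cannot be reduced, even if $f$ is a mixture of two normal densities and the loss is $I(\|d-y\|>c)$.*

*Proof* The inequality follows from Theorem 3 and Proposition 1(ii). For sharpness, let each error be $B+\tau Z$, where $B\sim\mathrm{Bernoulli}(\eta)$ and $Z\sim N(0,1)$ are independent. Put

$$c^2=1-\frac1m-\frac1{2m^2},\qquad a=\frac1m(1,\dots,1,0).$$

Each coordinate vector $e_i$ is at squared distance $1-1/m>c^2$ from the line spanned by $\vec1$. If exactly one future observation has $B=1$ and the normal errors are small, every equivariant prediction therefore misses. Hence

$$\liminf_{\tau\to0}R_G\ge m\eta(1-\eta)^{m-1}.$$

The points $0,e_1,\dots,e_{m-1}$ are all within squared distance $1-1/m-1/m^2<c^2$ of $a$. Consider $\delta(X)=(\min_iX_i)\vec1+a$, which has constant risk. When the normal errors are small, it can miss only if all $n$ observed values have $B=1$, or $Y_m$ has $B=1$, or at least two future values have $B=1$. Thus

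$$\limsup_{\tau\to0}R_M\le\eta^n+\eta+\binom m2\eta^2.$$

Since $n\ge2$, the ratio of the two bounds tends to $m$ as $\eta\to0$. □

We next ask when equal predictions are exactly optimal. Let $\mathcal R$ be the class of continuous, nondecreasing, unbounded functions $\rho$ on $[0,\infty)$ with $\rho(0)=0$. Consider

$$L(d,y)=F\Big(\sum_{i=1}^m\rho(|d_i-y_i|)\Big),\qquad\rho\in\mathcal R,\tag{9}$$

where $F$ is continuous and strictly increasing with $F(0)=0$. These losses satisfy Assumption 2(ii), but they need not be bowl-shaped. Such an $F$ is a *Bernstein function* if

$$F(v)=bv+\int_{(0,\infty)}(1-\mathrm e^{-sv})\,\Pi(\mathrm ds)\tag{10}$$

for some $b\ge0$ and some nonnegative measure $\Pi$. For continuous $F\ge0$ with $F(0)=0$, it is known (Berg et al. 1984, Sect. 4.4) that (10) holds if and only if

$$\sum_{i,j}\sigma_i\sigma_jF(v_i+v_j)\le0\tag{11}$$

for all finite collections of $v_i\ge0$ and real $\sigma_i$ with $\sum_i\sigma_i=0$.

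Convolution inequalities of Hoeffding type for such functions are studied in Chap. 7 of that book, and the sufficiency proof below is in the same spirit. The main work is necessity. We must turn an arbitrary violation of (11) into an iid location problem with a monotone $\rho$, and then rule out every prediction with equal coordinates.

**Theorem 5** *Fix $n\ge2$, $m\ge2$ and a continuous, strictly increasing $F$ on $[0,\infty)$ with $F(0)=0$. Under the loss* (9)*, $R_G=R_M$ for every density $f$ and every $\rho\in\mathcal R$ if and only if $F$ is a Bernstein function.*

*Proof* Suppose (10) holds. Fix $d$ and $\theta$, and put $\phi_i(s)=E_\theta\exp\{-s\rho(|d_i-Y_1|)\}$. The arithmetic-geometric mean inequality gives

$$1-\prod_{i=1}^m\phi_i(s)\ge\frac1m\sum_{i=1}^m\{1-\phi_i(s)^m\}.$$

Integrate with respect to $\Pi$. Since the $Y_i$ are iid and the linear term of (10) contributes equally to both sides, we get

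$$E_\theta L(d,Y)\ge\frac1m\sum_{i=1}^mE_\theta L(d_i\vec1,Y).$$

Hence $r_x(d)\ge\min_ir_x(d_i\vec1)$, and Theorem 1 gives $R_G=R_M$.

Now suppose (11) fails. Then there are $0=v_0<v_1<\dots<v_J$ and a signed measure $\sigma=\sum_j\sigma_j[v_j]$ of total mass zero such that $\int F\,\mathrm d(\sigma*\sigma)>0$. Here $[v]$ is the unit mass at $v$, and $\sigma_0$ may be zero. With $c_j=\sigma_j+\dots+\sigma_J$, we have

$$\sigma=\sum_{j=1}^Jc_j([v_j]-[v_{j-1}]).$$

*Step 1: a discrete problem.* Let $N_j=100^j$. Define $\rho=0$ on $[0,N_1]$ and $\rho=v_j$ on $[N_j+1,N_{j+1}]$ for $1\le j\le J$. Interpolate linearly between these intervals, and continue with slope one beyond $N_{J+1}$. Then $\rho\in\mathcal R$.

For small $\eta>0$, define a symmetric distribution $q_0$ on the integers as follows. For $1\le j\le J$, each of $\pm(N_j-1)$ has mass $\eta\max(c_j,0)$, and each of $\pm(N_j+3)$ has mass $\eta\max(-c_j,0)$. The remaining mass is divided equally between $\pm97$. Let $\theta=\pm2$ with equal probabilities, let $Y_i-\theta$ be iid $q_0$ given $\theta$, and put $r(d)=EL(d,Y)$.

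We first show that, for small $\eta$,

$$\min_{c\in\mathbb R}r(c\vec1)=r(\vec1)=r(-\vec1).\tag{12}$$

For $0\le c\le2$, every possible value $y$ of $Y_i$ satisfies $\rho(|c-y|)\ge\rho(|1-y|)$:

- If $y=\pm95$ or $\pm99$, the right side is zero.
- If $y=\pm(N_j-3)$ or $\pm(N_j+5)$, then $\rho(|c-y|)$ is constant for $|c|\le2$.
- If $y=N_j+1$, the left side is at least $v_{j-1}$, and the right side equals $v_{j-1}$.
- If $y=-(N_j+1)$, both sides equal $v_j$.

By symmetry, $r(c\vec1)\ge r(\vec1)=r(-\vec1)$ for $|c|\le2$. If $|c|\ge2$, one of $\pm99$ is at distance at least $101$ from $c$. The probability that $Y_1$ takes this value tends to $1/4$ as $\eta\to0$, so $r(c\vec1)\ge F(v_1)/5$ for small $\eta$. Since $r(\vec1)\to0$, (12) follows.

Given $\theta=2$, let $\alpha_-$ and $\alpha_+$ be the distributions of $\rho(|-1-Y_1|)$ and $\rho(|1-Y_1|)$. These two variables differ only when $Y_1=\pm(N_j+1)$, and the masses assigned above give $\alpha_--\alpha_+=\eta\sigma$. Given $\theta=-2$, the two distributions are interchanged. Put $d^*=(-1,1,\dots,1)$. With powers denoting convolutions,

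$$\begin{aligned}
r(\vec1)-r(d^*)&=\frac12\int F\,\mathrm d\big\{(\alpha_--\alpha_+)*(\alpha_-^{m-1}-\alpha_+^{m-1})\big\}\\
&=\frac{\eta^2}{2}\sum_{i=0}^{m-2}\int F\,\mathrm d\big(\sigma*\sigma*\alpha_-^{i}*\alpha_+^{m-2-i}\big).
\end{aligned}$$

Both $\alpha_-$ and $\alpha_+$ are supported on $\{v_0,\dots,v_J\}$ and tend to $[0]$ as $\eta\to0$. So the sum tends to $(m-1)\int F\,\mathrm d(\sigma*\sigma)>0$. By (12), we can fix $\eta$ such that

$$r(d^*)<\min_cr(c\vec1).\tag{13}$$

*Step 2: realization by an iid location model.* Let $q_0$ be supported in $[-B,B]$, and fix an integer $M>B+2$. For $0<\gamma<1$, let $q$ be $(1-\gamma)q_0$ plus mass $\gamma/4$ at each of $M\pm2$ and $3M\pm2$. The only pairs of atoms of $q$ at distance $2M$ are $(M-2,3M-2)$ and $(M+2,3M+2)$. Let $w=(M,3M,\dots,3M)\in\mathbb R^n$. For integers $j$, the product $\prod_iq(w_i-j)$ is then $(\gamma/4)^n$ if $j=\pm2$ and zero otherwise.

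Let $f$ be the density of the convolution of $q$ with the uniform distribution on $[-\tau,\tau]$, where $0<\tau<1/4$. Consider any $x$ with $\max_i|x_i-w_i|<\tau$. For $\theta=j+z$ with $j$ an integer and $|z|\le1/2$,

$$\prod_if(x_i-\theta)=(2\tau)^{-n}\prod_iq(w_i-j)\prod_iI(|x_i-w_i-z|\le\tau).$$

The denominator of (8) is therefore positive, and under the posterior, $j=\pm2$ with equal probabilities and $|z|\le2\tau$. So $r_x(d)$ is the expected loss in the model of Step 1, with $q$ in place of $q_0$ and each $Y_i$ perturbed by at most $3\tau$.

All these variables lie in $C=[-3M-5,3M+5]$. Moving a coordinate of $d$ to the nearest point of $C$ does not increase the loss, so only $d\in C^m$ matters. The loss is bounded and uniformly continuous on $C^m\times C^m$. Hence $r_x\to r$ as $\gamma,\tau\to0$, uniformly on $C^m$ and uniformly over the $x$ considered.

For small $\gamma$ and $\tau$, (13) now gives $r_x(d^*)<\min_cr_x(c\vec1)$ for all these $x$. The corresponding values of $T$ form an open set on which its density is positive. Also $R_G<\infty$, since $f$ has compact support. By Theorem 1, $R_M<R_G$. □

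*Remark 4* Taking $\rho(v)=v^2$ and $F(v)=v^{\alpha/2}$ shows that $R_G=R_M$ for the loss $\|d-y\|^\alpha$, $0<\alpha\le2$, although this loss is not convex for $\alpha<1$. Concavity of $F$ is not sufficient, since a concave function with a corner is not a Bernstein function.

Concavity does give a bound that is free of $m$. A concave $F$ can be written as $F(v)=bv+\int\min(v,s)\,\Lambda(\mathrm ds)$. The Bernstein function $F_1(v)=bv+\int s(1-\mathrm e^{-v/s})\,\Lambda(\mathrm ds)$ satisfies $(1-\mathrm e^{-1})F\le F_1\le F$. Applying Theorem 5 to $F_1$ gives $R_G\le R_M/(1-\mathrm e^{-1})$. We do not claim that this constant is sharp.

## 6 Discussion

We have measured the effect of transformations that leave the data unchanged. Under Assumptions 1–3 and with convex decision sets, they cost nothing for convex losses. For bowl-shaped losses, their worst-case cost is exactly the factor $\kappa(K)$, and without that shape condition the cost can be unbounded. So the fact that $G_e$ singles out one predictor does not make that predictor minimax, although for bowl-shaped losses it guarantees a risk at most $p+1$ times the minimax risk. Remark 2 shows that a minimax predictor can still be obtained by equivariance, provided the transformations of $Y$ may depend on the data.

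Several questions remain. We do not know whether $\kappa(K)\le p/2+1$ for every connected $K$, since Theorem 2 gives this bound only when a torus in $K$ has the same fixed vectors as $K$. The best constant for concave $F$ in Remark 4 is also unknown. Finally, we have not treated nonaffine actions of $G_e$, or groups $H$ that fail to act freely on the data or transitively on $\Theta$.
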